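# The exact escape exponents of Nesterov flows and iterates in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast Nesterov's method can run away from its minimizers in the plane. Let $F$ be convex on $\mathbb R^2$, with a 1-Lipschitz gradient and an attained minimum, and let $0<r<3$. For solutions of $X''+\frac rtX'+\nabla F(X)=0$ started at rest, the largest possible value of $\limsup\log\|X(t)\|/\log t$ is $(3-r)/(3+r)$ if $r\ge1$ and $(3-r^2)/(3+r)$ if $r\le1$. For the unit-step iteration with momentum $k/(k+r)$ the corresponding values are $(3-r)/(6+2r)$ and $(3-r-r^2)/(3+r)$. For each $r$, one objective attains both the continuous and the discrete exponent. In particular, the iterates can escape in the plane for every $0<r<3$. The upper bounds come from an adiabatic inequality for the transverse oscillations in an arbitrary convex valley.

**Contents**

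1. Introduction
2. Statements
3. One equation for flows and iterates
4. A fast planar valley
5. The speed limit
6. Related work and novelty
7. Open questions
8. Research process and AI disclosure

## 1 Introduction

The continuous model of Nesterov's method [1], with damping $r>0$, is

$$X''+\frac rtX'+\nabla F(X)=0,\qquad X(0)=b,\quad X'(0)=0,\tag{1.1}$$

and the method itself is

$$X_0=Y_0=b,\qquad X_{k+1}=Y_k-\nabla F(Y_k),\qquad Y_{k+1}=X_{k+1}+\frac{k}{k+r}(X_{k+1}-X_k).\tag{1.2}$$

Call $F$ *admissible* if it is convex, has a 1-Lipschitz gradient and attains its minimum. For admissible $F$ and $r\ge3$ both dynamics are bounded. Goyal [2] proved that on $\ell^2$ both can escape to infinity for every $r<3$, and that the flow can escape in the plane for $r\le2$. Morteza [3] then constructed escaping planar flows for every $r<3$. These theorems give no rate of escape. The energy of Attouch, Chbani and Riahi [5] bounds the flow by $O(t^{1-r/3})$ in every dimension.

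We find the exact growth exponents in the plane:

| | $0<r\le1$ | $1\le r<3$ |
|---|---|---|
| flow, $\gamma_0$ | $\dfrac{3-r^2}{3+r}$ | $\dfrac{3-r}{3+r}$ |
| iterates, $\gamma_1$ | $\dfrac{3-r-r^2}{3+r}$ | $\dfrac{3-r}{2(3+r)}$ |

1. *An example* (Theorem 2.1). One admissible planar objective has an escaping flow and escaping iterates, which reach these exponents along sequences of times. This answers the question in [2] on finite-dimensional unbounded iterates, for every $1<r<3$.
2. *A speed limit* (Theorem 2.2). No admissible planar objective produces a larger exponent.

Thus the exponent $1-r/3$ is never reached in the plane. Moreover, the differential equation overstates the worst planar escape exponent of the algorithm, by a factor of exactly two when $1\le r<3$.

The exponents have a simple informal explanation. A particle resting at unit distance from the floor of a V-shaped valley of slope $T^{-2}$ begins to oscillate at time $T$. At time $\sigma T$ its amplitude is $\sigma^{-2r/3}$, and its energy can pay for a displacement $\sigma^{1-r/3}$ along the floor. A Lipschitz gradient rounds off the V, which ends this process at $\sigma=T^{3/r}$. The extra dissipation of the iteration ends it at $\sigma=T^{3/(3+2r)}$. For $r<1$, free flight raises the initial distance to $T^{1-r}$. Most of the work lies in showing that no other planar convex geometry does better.

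## 2 Statements

Fix $0<r<3$ and put

$$\nu=(1-r)_+,\qquad \mu=\frac{6-6\nu-2r}{3+r}\in(0,1].$$

The exponents in the table are $\gamma_0=\nu+\mu/2$ and $\gamma_1=\nu+\mu/4$.

For a compact convex set $Q\subset\mathbb R^2$ containing $0$, let

$$F_Q(z)=\max_{g\in Q}\big(\langle g,z\rangle-\tfrac12\|g\|^2\big).$$

Its gradient is the projection onto $Q$, and $F_Q\ge0=F_Q(0)$. So $F_Q$ is admissible.

**Theorem 2.1** (Fast escape). *Let $\varphi$ be a positive function with $\varphi(t)\to0$ as $t\to\infty$. There is such a set $Q$ for which the flow and the iterates of $F_Q$ from $b=(2,1)$ both tend to infinity in norm, and*

$$\limsup_{t\to\infty}\frac{\|X(t)\|}{\varphi(t)\,t^{\gamma_0}}=\limsup_{k\to\infty}\frac{\|X_k\|}{\varphi(k)\,k^{\gamma_1}}=\infty .$$

**Theorem 2.2** (Speed limit). *For every admissible $F$ on $\mathbb R^2$, every $b$ and every $\varepsilon>0$,*

$$\|X(t)\|=O(t^{\gamma_0+\varepsilon}),\qquad \|X_k\|=O(k^{\gamma_1+\varepsilon}).$$

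*The constants may depend on $r$, $F$, $b$ and $\varepsilon$.*

Taking $\varphi(t)=1/\log(2+t)$ gives the exact exponents.

**Corollary 2.3.** *Over admissible planar objectives and starting points, the maximum of $\limsup\log\|X(t)\|/\log t$ is $\gamma_0$, and the maximum of $\limsup\log\|X_k\|/\log k$ is $\gamma_1$.*

## 3 One equation for flows and iterates

### 3.1 Common notation

Normalize $\min F=F(0)=0$. By a theorem of Moreau [8], a convex function with a 1-Lipschitz gradient is an envelope

$$F(z)=\min_{z'}\big(G(z')+\tfrac12\|z-z'\|^2\big)$$

of a closed proper convex function $G$. The two functions have the same minimum and minimizers, and $g=\nabla F(z)$ if and only if $g\in\partial G(z-g)$.

We treat both dynamics together, using a parameter $h\in\{0,1\}$.

- **Flow, $h=0$.** Put $U=F$, $g(t)=\nabla F(X(t))$ and $\pi(t)=t^r$. The symbol $D$ denotes the derivative.
- **Iterates, $h=1$.** Times are integers. Put $U=G$, $X(t)=X_{t+2}$, $g(t)=\nabla F(Y_{t+1})$ and $\pi(t)=\prod_{j=1}^t(1+r/j)\sim c\,t^r$. Here $Df(t)=f(t)-f(t-1)$, and $\int_s^t$ means the sum over $(s,t]$.

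In both cases $V=DX$ satisfies $g\in\partial U(X)$ and

$$DV=-\frac rtV-\Big(1+\frac{hr}t\Big)g=-\frac{r}{t+hr}V(t-h)-g,\qquad D(\pi V)=-\pi g.\tag{3.1}$$

Along a trajectory we write $U$ for $U(X(t))$. The notation $A(t)\le t^{c+o(1)}$ means $A(t)=O(t^{c+\varepsilon})$ for every $\varepsilon>0$.

Let $w$ and $q$ be corresponding coordinates of $V$ and $g$. Then

$$DU\le\langle g,V\rangle,\qquad D\frac{w^2}2\le-qw-\frac{r\,w^2}{t+12}-\frac h4q^2.\tag{3.2}$$

The first inequality is convexity, and the second is immediate for $h=0$. For $h=1$ we have $w(t-1)=(1+r/t)(w+q)$, so

$$D\frac{w^2}2\le-qw-\frac{q^2}2-\frac rt(w+q)^2.$$

It remains to use $\frac rt(w+q)^2+\frac14q^2\ge rw^2/(t+4r)$ and $r<3$.

Hence $H=\frac12\|V\|^2+U$ satisfies $DH\le-\frac{2r}{t+12}(H-U)\le0$. An integrating factor gives, with $C=C(r)$,

$$H(t)\le C(s/t)^{2r}H(s)+Ct^{-2r}\int_s^t\tau^{2r-1}U\,d\tau\qquad(1\le s\le t).\tag{3.3}$$

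### 3.2 The recession cone

Let $K$ be the recession cone of the set of minimizers. It is also the recession cone of every nonempty sublevel set of $U$. Since $U=0$ on $K$,

$$\langle g,e\rangle\le0,\qquad \langle g,X-e\rangle\ge U\qquad(e\in K).\tag{3.4}$$

For $e\in K$ the momentum $\pi\langle V,e\rangle$ is therefore nonnegative and nondecreasing.

**Lemma 3.1.** *If $K$ has nonempty interior, then $H(t)\le t^{2\nu-2+o(1)}$ and $\|X(t)\|\le t^{\nu+o(1)}$.*

*Proof.* Fix $e\in\operatorname{int}K$, so that $\|g\|\le-C\langle g,e\rangle$. On a sublevel set, $\operatorname{dist}(z,K)=o(\|z\|)$. So (3.4) gives $U\le(C_\eta+\eta\|X\|)\|g\|$ for each $\eta>0$.

Fix $\beta\in(\nu,1)$ and let $m=m(t)=1+\sup_{1\le\tau\le t}\tau^{1-\beta}\sqrt{H(\tau)}$. Then $\|X(\tau)\|\le Cm\tau^\beta$ for $1\le\tau\le t$. For $1\le s\le s'\le\min\{2s,t\}$, (3.1) gives

$$\int_s^{s'}\|g\|\le C\frac{\pi(s')}{\pi(s)}\|V(s')\|\le Cms^{\beta-1},\qquad \int_s^{s'}U\le C(C_\eta+\eta m)\,m\,s^{2\beta-1}.$$

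Sum over dyadic intervals in (3.3), using $r+\beta>1$. The result is $m^2\le C(1+C_\eta m+\eta m^2)$, with $C$ independent of $\eta$ and $t$. A small $\eta$ shows that $m$ is bounded. □

## 4 A fast planar valley

### 4.1 Wedge valleys

In any orthonormal coordinates $(x,y)$, the triangle

$$\Delta=\operatorname{conv}\{0,\ \varepsilon(-\theta,1),\ \varepsilon(-\theta,-1)\},\qquad \varepsilon>0,\quad 0<\theta\le\tfrac14,$$

has support function $\varepsilon(|y|-\theta x)_+$. We call its zero set $\{|y|\le\theta x\}$ the *wedge* of $\Delta$.

A *finite valley* is a Minkowski sum $Q=\Delta_1+\dots+\Delta_n$ of such triangles, each in its own coordinates, with the following properties:

- $\Delta_1$ uses the standard coordinates, with $\theta_1=\frac14$ and $\varepsilon_1=\frac1{16}$;
- $\sum\varepsilon_j<\frac18$;
- the wedges satisfy $K_{j+1}\setminus\{0\}\subset\operatorname{int}K_j$.

For $F=F_Q$, the function $G$ is the sum of the $n$ support functions, and $K=K_n$. With $Z=X-(1-h)g$ we have

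$$g\in\partial G(Z),\qquad U=G(Z)+\tfrac{1-h}2\|g\|^2=\langle g,X\rangle-\tfrac{1-h}2\|g\|^2.\tag{4.1}$$

For every compact convex $Q'$,

$$\sup\|\nabla F_{Q+Q'}-\nabla F_Q\|\le\max_{g'\in Q'}\|g'\|.\tag{4.2}$$

Indeed, the proximal point of $z$ for the new support function is the proximal point of $z-g'$ for the old one, for some $g'\in Q'$, and proximal maps are nonexpansive. By (3.1) and Gronwall's inequality, the trajectory and its velocity change by at most a constant times the right side of (4.2) on any bounded time interval.

All trajectories in this section start from $b=(2,1)$.

### 4.2 Free flight

Let $\psi(t)$ be $t^{1-r}$, $\log t$ or $1$, according as $r<1$, $r=1$ or $r>1$.

**Lemma 4.1.** *For a finite valley, $g(t)=0$ and $X(t)\in K$ for all large $t$. There is $u\in K\setminus\{0\}$ such that*

$$X(t)=\psi(t)(u+o(1)),\qquad tV(t)=\psi(t)(\nu u+o(1)).$$

*Proof.* Lemma 3.1 gives $H\to0$. Hence $V$, $G(Z)$ and $g$ tend to zero; for $g$ use (4.1) if $h=0$ and (3.1) if $h=1$. Also $\langle Z,e\rangle\ge\langle b,e\rangle\ge1$ for unit vectors $e\in K$. So eventually $Z$ lies in the interior of all the outer wedges. If $Z\notin K$, then $g$ is a nonzero vertex of $\Delta_n$, which is impossible for large $t$. Thus eventually $Z\in K\setminus\{0\}$, and $g$ is in the normal cone of $K$ at $Z$.

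Let $h=1$, and suppose $g(t)\ne0$ at a large time. Then $X(t)$ lies on a wall of $K$, and $V(t)$ has a nonnegative outward normal component. The next iterate is the projection onto $K$ of $X(t)+\frac{t+1}{t+1+r}V(t)$, so it lies on the same wall. The velocity then points along this wall away from the origin, and $g=0$ afterwards.

Let $h=0$. During a late excursion outside $K$, the distance $d$ to the wall solves $d''+\frac rtd'+d=0$. By Sturm comparison the excursion has bounded duration. The tangential velocity is multiplied by $1-O(1/t)$, and the normal velocity is reversed without increasing in size. Measured from the wall, the angle of reflection therefore exceeds the angle of incidence by at most $O(1/t)$. Inside $K$ the path is straight. The next angle of incidence, if there is one, is the angle of reflection minus the opening angle of $K$. So there are only finitely many excursions.

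Thus $\pi V$ is eventually constant, which gives the expansions. For $r>1$, the bound $\langle X,e\rangle\ge1$ shows $u\ne0$. For $r\le1$, note that $\operatorname{dist}(b,K_1)>\frac14\ge\sup\|\nabla F\|$, so $g(0)\neq0$ in both dynamics. Then $\pi\langle V,e\rangle$ is positive for $e\in\operatorname{int}K$, and again $u\ne0$. □

### 4.3 One long excursion

**Proposition 4.2.** *Fix $h$ and a finite valley $Q$. There is $c>0$ with the following property. For every large integer $T$ there are a triangle $\Delta$ and a time $t_*\ge T$ such that $Q+\Delta$ is a finite valley whose trajectory satisfies $\|X(t_*)\|\ge c\,t_*^{\gamma_h}$. The diameter of $\Delta$ tends to zero as $T\to\infty$.*

*Proof.* Write $X^0=(x^0,y^0)$ for the trajectory of $Q$, and take $u$ from Lemma 4.1. If $u$ is off the axis of $K$, let $K'=K$. Otherwise choose a wedge $K'$ with $K'\setminus\{0\}\subset\operatorname{int}K$ that has $u$ in its interior and off its axis.

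Use coordinates in which $K'=\{|y|\le kx\}$ and $u_2>0$. Fix $t_1\ge2$ so that, for $t\ge t_1$, $X^0$ moves freely in $K'$, $x^0\le Cy^0$, and $y^0/(u_2\psi)\in[0.9,1.1]$.

For a small constant $\rho\in(0,1]$, chosen in Step 2, put

$$m=y^0(T),\qquad \varepsilon=\frac{(r+1)m}{T^2},\qquad \sigma_*=\begin{cases}\rho\,T^{3/r},&h=0,\\ \rho\,T^{3/(3+2r)},&h=1,\end{cases}\qquad \theta=\rho\,\sigma_*^{-1-r/3}.$$

Let $t_*=4\lfloor\sigma_*T/4\rfloor$. Let $\Delta$ have parameters $\varepsilon,\theta$, and write $X=(x,y)$, $V=(v,w)$, $g=(-p,q)$ for the new trajectory. Both $\varepsilon T$ and $\theta$ tend to zero.

By (3.4) and (3.2), $p\ge0$, $v\ge0$, and $W=\frac12w^2+U$ is nonincreasing. In Steps 1 and 2 the constants $c,C$ do not depend on $T$ or $\rho$.

*Step 1: leaving the old walls.* Let $\Xi=X-X^0$ and $\mathbf n=(-k,1)$. Consider a fixed interval $[t_1,t_2]$ and large $T$. There $Z$ is within $O(\varepsilon)$ of $X^0$, so $g$ is $\varepsilon(-\theta,1)$ plus a nonnegative multiple of $\mathbf n$. Hence

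$$D\big(\pi\langle D\Xi,\mathbf n\rangle\big)\le-\varepsilon\pi .$$

At $t_1$, both $\Xi$ and $D\Xi$ are $O(\varepsilon)$, with a constant independent of $t_2$. We can therefore fix $t_2$, independent of $T$, at which $\langle\Xi,\mathbf n\rangle\le0$ and $\langle D\Xi,\mathbf n\rangle\le0$.

Continue from $t_2$ to $T$ by solving (3.1) with the constant vector $g=\varepsilon(-\theta,1)$. Then $\langle\Xi,\mathbf n\rangle\le0$ persists, and

$$D\Xi=-\frac{t\,g}{r+1}+O(\varepsilon),\qquad \Xi=-\frac{t^2g}{2(r+1)}+O(\varepsilon t).$$

Since $\psi(t)/t^2$ decreases,

$$y=y^0-\frac{mt^2}{2T^2}+o(1)\ge\frac{y^0}3,\qquad x\le Cy^0.$$

Thus $Z$ lies in $K'$ and above the new wedge. So $g$ is a subgradient of the new support function at $Z$, and the continuation is the actual trajectory.

At time $T$ we obtain $y=(\frac12+o(1))m$, $Tw=(\nu-1+o(1))m$ and $kx\ge(1-o(1))m$. Consequently

$$W(T)=\varepsilon m\Big(\frac12+\frac{(1-\nu)^2}{2(r+1)}+o(1)\Big)\le(1-c)\,\varepsilon k\,x(T).$$

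Also $W(T)\asymp\varepsilon^2T^2$, $x(T)=O(\varepsilon T^2)$ and $v(T)=O(\varepsilon T)$.

For $t\ge T$ we have $Z_1\ge x\ge x(T)$, and therefore

$$\varepsilon(|Z_2|-\theta Z_1)\le W\le(1-c)\varepsilon kZ_1.$$

Once $\theta<ck$, this keeps $Z$ in the interior of $K'$. The old walls never act again, so $g\in\Delta$ and

$$\theta|q|\le p\le\varepsilon\theta,\qquad \varepsilon|y|\le W+\varepsilon\theta x+C\varepsilon^2\qquad(t\ge T).\tag{4.3}$$

*Step 2: the energy decays slowly.* Write $t=\sigma T\in[T,t_*]$. By (3.1), (4.3) and the choice of $\theta$,

$$v\le C\varepsilon T\sigma^{-r/3},\qquad x\le C\varepsilon T^2\sigma^{1-r/3},\qquad \|V\|\le C\varepsilon T,\qquad \|DV\|\le C\varepsilon.$$

Define

$$E=\varepsilon^2T^2\sigma^{-2r/3},\qquad R=\theta\sigma^{1+r/3}+\frac{\sigma^{2r/3}}{T^2}+\frac{h\,\sigma^{1+2r/3}}{T}.$$

Then

$$\varepsilon\theta(x+tv)+\varepsilon^2+h\varepsilon^2t\le CRE.$$

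The choice of $\sigma_*$ makes $\sup R$ and $\int_T^{t_*}R\,dt/t$ tend to zero with $\rho$, uniformly in $T$. From (4.1) and (4.3),

$$U\le qy\le U+CRE,\qquad \varepsilon|y|\le W+CRE.\tag{4.4}$$

Put $\widetilde W=W+h\langle g,V\rangle$, so that $|\widetilde W-W|\le CRE/\sigma$. For $h=1$, convexity gives $DU\ge\langle g(t-1),V\rangle$, and hence

$$D(U+\langle g,V\rangle)\ge\langle g,V\rangle+\langle g(t-1),DV\rangle.$$

Together with $D(w^2/2)=wDw-\frac h2(Dw)^2$, this yields, for both values of $h$,

$$D\widetilde W\ge-\frac rtw^2-pv-Ch\varepsilon^2\ge-\frac rtw^2-\frac{CRE}t.\tag{4.5}$$

We also have the virial identity

$$D(yw)=w^2-hw\,Dw+y\,Dw=w^2-qy+O\big((W+RE)/\sigma\big).\tag{4.6}$$

Let $L=\widetilde W+\frac{2r}{3(t+h)}yw$. Note that

$$D\frac{yw}{t+h}=\frac{D(yw)}t-\frac{yw}{t(t+h)}.$$

In (4.4)–(4.6) the terms in $w^2$ now cancel, leaving

$$|L-W|\le\frac{C(W+RE)}\sigma,\qquad DL\ge-\Big(\frac{2r}3+\frac C\sigma\Big)\frac Wt-\frac{CRE}t.$$

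For $\sigma\ge\sigma_0$, where $\sigma_0$ is a large integer constant, it follows that

$$DL\ge-\frac{2r/3+O(1/\sigma)}{t}\,L-\frac{CRE}t.\tag{4.7}$$

On $[T,\sigma_0T]$, (4.5) gives $D\widetilde W\ge-2r\widetilde W/t-CRE/t$. So $L\ge cE$ at time $\sigma_0T$ if $\rho$ is small. The integrating factor of (4.7) is comparable to $\sigma^{2r/3}$, so thereafter $L/E\ge c-C\int_T^{t_*} R\,dt/t$. Fixing $\rho$ small enough, we obtain

$$L\asymp W\ge cE,\qquad DL\ge-CL/t\qquad\text{on }[\sigma_0T,t_*].$$

*Step 3: the displacement.* Let $W_*=W(t_*/4)$. On $[t_*/4,t_*/2]$ we have $W\asymp W_*$ and $|y|\le CW_*/\varepsilon$. Integrating (4.6) over this interval gives $\int w^2=\int qy+o(t_*W_*)$ as $T\to\infty$. Since $W\le\frac12w^2+qy$, we get $\int qy\ge ct_*W_*$. Therefore

$$\int p\ge\theta\int|q|\ge c\,\varepsilon\theta t_*.$$

By (3.1), $v\ge c\varepsilon\theta t_*$ on $[t_*/2,t_*]$. Hence

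$$x(t_*)\ge c\,\varepsilon\theta t_*^2\ge c\,m\,\sigma_*^{1-r/3}\ge c\,T^{\nu}\sigma_*^{1-r/3}.$$

For $h=0$ the last expression is comparable to $t_*^{(r\nu+3-r)/(3+r)}=t_*^{\gamma_0}$. For $h=1$ it is comparable to $t_*^{((3+2r)\nu+3-r)/(6+2r)}=t_*^{\gamma_1}$. □

### 4.4 One objective

*Proof of Theorem 2.1.* Start with $\Delta_1$ and apply Proposition 4.2 repeatedly, alternating $h=0$ and $h=1$. At stage $n$, take $T$ so large that

$$\|X(t_*)\|>n\max\{1,\ \varphi(s)s^{\gamma_h}\},\qquad s=t_*+2h.$$

This is possible because $c$ does not depend on $T$.

By (4.2), the inequality survives the addition of any sufficiently small compact convex set. Choose the later triangles so small that every tail sum meets this requirement and $\sum\varepsilon_j<\frac18$. Then $Q=\sum_{j\ge1}\Delta_j$ satisfies all the inequalities.

Finally, let $e$ be a unit vector common to all the wedges. Then $\langle X,e\rangle$ is nondecreasing. The trajectory stays in a sublevel set of $F_Q\ge F_{\Delta_1}$, hence in a translate of $K_1$. There $\|z\|\le C+C|\langle z,e\rangle|$. Since the trajectory is unbounded, $\langle X,e\rangle\to\infty$. □

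## 5 The speed limit

We return to an arbitrary admissible $F$ on $\mathbb R^2$.

If $K$ has interior, Theorem 2.2 follows from Lemma 3.1. If $K=\{0\}$, the sublevel sets are compact. If $K$ is a line, they are strips, and by (3.4) there is no motion along $K$. It remains to treat a ray, which we take to be $K=[0,\infty)\times\{0\}$.

Write $X=(x,y)$, $V=(v,w)$ and $g=(-p,q)$. Then $p\ge0$ and $v\ge0$. If $x$ is bounded, so is $X$. We therefore assume $x\to\infty$, and consider only times at which $x\ge1$ and $v>0$.

### 5.1 Width and action

Let $W=\frac12w^2+U$ and $\omega=\sqrt{2W}$. By (3.2), and by (3.4) with $e=(x,0)$,

$$DW\le-pv-\frac{r\,w^2}{t+12}-\frac h4q^2,\qquad qy\ge U\ge0.\tag{5.1}$$

For $x,E\ge0$ define the half-widths and the mean width of the valley:

$$b_\pm(x,E)=\max\{\pm y:U(x,y)\le E\},\qquad a(x,E)=\int_0^1(b_++b_-)\big(x,(1-\zeta^2)E\big)\,d\zeta.$$

These functions are finite, nonnegative, concave and nondecreasing in each variable. Multiplying either variable by $\lambda\ge1$ multiplies them by at most $\lambda$. It follows that $b_++b_-\le\frac32a$. Since $K$ is a ray, $a(x,E)=o(x)$ for fixed $E$.

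Along the trajectory put

$$a=a(x,W),\qquad \theta=a/x,\qquad I=a\omega.$$

Then $|y|\le\frac32a$, and $\theta$ decreases to zero. The *action* $I$ is half the phase area of the transverse oscillator with $x$ frozen.

For the flow, $F(x,y)\le y^2/2$ when $x\ge0$, and so

$$a\ge\omega\qquad(h=0).\tag{5.2}$$

Given a large number $\Lambda$, call a time $t$ *fast* if

$$\omega>\Lambda^4a\Big(\frac1t+\frac vx\Big),$$

and *slow* otherwise. At late fast times $a>0$. Indeed, otherwise concavity forces $b_\pm\equiv0$, and then $y=0$ and $W=0$.

### 5.2 One block of fast oscillations

For a fast time $s$, denote values at $s$ by a subscript $0$. Let $P=\Lambda a_0/\omega_0$, rounded up to an integer if $h=1$. The *block* at $s$ is $(s,s+P]$, and values at $s+P$ carry a subscript $1$.

On the block, $v\le\sqrt{2H_0}\le v_0+\omega_0$. Since $\theta\to0$ and $x\to\infty$, all sufficiently late blocks satisfy

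$$P/s\le2\Lambda^{-3},\qquad (x_1-x_0)/x_0\le2\Lambda^{-3}.\tag{5.3}$$

Put $\eta=\Lambda^{-1/2}$ and

$$\widetilde I=\omega\,a\big((1+\eta)x,W\big),$$

so that $I\le\widetilde I\le2I$. Define the nonnegative increments

$$\ell=\log\frac{s+P}s,\qquad \xi=\log\frac{x_1}{x_0},\qquad \chi=\log\frac{\pi_1^2v_1}{\pi_0^2v_0}.$$

**Lemma 5.1.** *Let $0<\varepsilon<r/2$. If $\Lambda$ is large enough, every sufficiently late block satisfies*

$$W_1\le W_0\,e^{-(2r/3-\varepsilon)\ell},\qquad \widetilde I_1\le\widetilde I_0\exp\big(-(r-\varepsilon)\ell+\min\{\xi,\ \varepsilon(\xi+\chi)\}\big).$$

*Proof.* If $W_1\le(1-\Lambda^{-2})W_0$, both claims follow from (5.3) and $\widetilde I_1\le\widetilde I_0e^\xi\sqrt{W_1/W_0}$.

Assume therefore that $W\ge(1-\Lambda^{-2})W_0$ on the block. By (5.1), $h|q|=O(\omega_0/\Lambda)$. Constants in $O(\cdot)$ depend only on $r$, unmarked integrals are over the block, and we take $s\ge\Lambda^3$. By (3.1), $Dw=-q+O(\omega_0/s)$.

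*Step 1: the impulses are equidistributed in velocity.* We cut the block into intervals on which alternately $q\ge0$ and $q\le0$. We arrange that

$$w=\mp\omega_0(1+O(1/\Lambda))$$

at each cut that ends an interval with $\pm q\ge0$.

For $h=0$, cut at the zeros of $y$. There $U=0$, so these zeros are simple and $w$ has the required value.

For $h=1$, cut at each $\tau$ such that $q(\tau)\ne0$ and the next nonzero value $q(\tau')$ in the block has the opposite sign. Suppose $q(\tau)>0>q(\tau')$. Then $y(\tau)\ge0\ge y(\tau')$, so some $j\in(\tau,\tau']$ has $y(j-1)\ge0\ge y(j)$. At time $j$ we have $w\le0$ and $U\le|q|\,|w|=O(W_0/\Lambda)$. Thus $w(j)=-\omega_0(1+O(1/\Lambda))$. At most one impulse occurs in $(\tau,j]$, so the same holds for $w(\tau)$. The other sign is symmetric.

Let $\phi\ge0$ be even on $[-\omega_0,\omega_0]$ and nonincreasing on $[0,\omega_0]$, and extend it by zero. On an interval starting at $\tau$, the function $w(\tau)-\int_\tau^{\,\cdot} q$ is monotone. Its jumps, and its distance from $w$, are $O(\omega_0/\Lambda)$. Use it as the variable of integration.

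Since $\phi$ has total variation at most $2\phi(0)$, an interval between two cuts contributes

$$\int_{-\omega_0}^{\omega_0}\phi(z)\,dz+O\big(\omega_0\phi(0)/\Lambda\big)$$

to $\int|q|\phi(w)$. The first and last intervals contribute $O(\omega_0\phi(0))$. Hence there is an integer $n\ge0$, independent of $\phi$ and of the sign, such that

$$\int(\pm q)_+\,\phi(w)=n\int_{-\omega_0}^{\omega_0}\phi(z)\,dz+O\big((1+n/\Lambda)\,\omega_0\phi(0)\big).\tag{5.4}$$

*Step 2: the virial relation.* Let $J=\int qy$. On the block $|y|\le2a_0$, and $a_0\omega_0\le2PW_0/\Lambda$. Integrating $D(yw)=w^2-hw\,Dw+y\,Dw$ gives

$$\int w^2=J+O(PW_0/\Lambda),\qquad \tfrac12J+\int U=PW_0\big(1+O(1/\Lambda)\big).\tag{5.5}$$

Since $\int U\le J$, we get $J\ge(\frac23-O(1/\Lambda))PW_0$. With (5.1) and $\ell\le P/s$, this proves the claim for $W_1$.

Now apply (5.4) to $\phi(z)=b_\pm(x_1,W_0-z^2/2)$, for which $\pm y\le\phi(w)$. With $S=2na_0\omega_0$ this gives

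$$J\le S+O\big((1+n/\Lambda)a_0\omega_0\big).$$

As $J\ge c\Lambda a_0\omega_0$, it follows that $n\ge c\Lambda$. So $J\le S(1+O(1/\Lambda))$, and the error in (5.4) is $O(S/\Lambda)$ whenever $\phi(0)=O(a_0)$.

*Step 3: time averages control the slopes of the width.* Let $\bar x\in[x_0,2x_0]$, $\lambda\in[\frac12,1]$ and $E=\lambda(W_0-w^2/2)$. When $\pm q>0$, test the subgradient inequality at the point $(\bar x,\pm b_\pm(\bar x,E))$. The value of $U$ at that point is at most $E$, and $E\le\lambda U+\Lambda^{-2}W_0$. Hence

$$|q|\,b_\pm(\bar x,E)\le qy-(1-\lambda)U+(\bar x-x_0)p+\Lambda^{-2}W_0.$$

This also holds when $q=0$, because then $U=0$. Integrate and use (5.4):

$$S\,\frac{a(\bar x,\lambda W_0)}{a_0}\le J-(1-\lambda)\int U+(\bar x-x_0)\int p+O(S/\Lambda).$$

The choice $\bar x=x_0$, $\lambda=1$ shows that $J=S(1+O(1/\Lambda))$. Put $u=J^{-1}\int U\in[0,1]$ and $A=J^{-1}\int p$. We have proved

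$$\frac{a(\bar x,\lambda W_0)}{a_0}\le1-(1-\lambda)u+(\bar x-x_0)A+O(1/\Lambda).\tag{5.6}$$

*Step 4: from chords to increments.* Let $\delta=\Lambda^{-1/6}$ and $f_i(E)=a((1+\eta)x_i,E)$ for $i=0,1$.

First consider the variable $x$. Put

$$\kappa=\frac{f_0(W_0)-a_0}{\eta a_0}\in[0,1],\qquad d=\frac{x_1-x_0}{x_0}.$$

By (5.6) with $\lambda=1$, we have $\kappa\le x_0A+O(\eta)$. Concavity bounds the slope beyond $(1+\eta)x_0$ by the slope of the preceding chord. Therefore

$$\log\frac{f_1(W_0)}{f_0(W_0)}\le\min\{\xi,\ (1+\eta)\kappa d\}.\tag{5.7}$$

Next consider the variable $E$. Since $f_1=(1+O(\eta))\,a(x_0,\cdot)$, (5.6) with $\bar x=x_0$ gives

$$1-\frac{f_1(\lambda W_0)}{f_1(W_0)}\ge(1-\lambda)u-O(\eta).\tag{5.8}$$

Write $f_1(E)=\int_0^1B((1-\zeta^2)E)\,d\zeta$, with $B=(b_++b_-)((1+\eta)x_1,\cdot)$. Then

$$Ef_1'(E)=\int_0^E\frac{eB'(e)}{2\sqrt{E(E-e)}}\,de,$$

and $0\le eB'(e)\le B(W_0)\le\frac32f_1(W_0)$ for $e\le W_0$. The probability densities $1/(2\sqrt{E(E-e)})$ for $E=\lambda W_0$ and $E=W_0$ are at $L^1$ distance $2\sqrt{1-\lambda}$. By concavity,

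$$f_1(W_0)-f_1(\lambda W_0)\le(1-\lambda)W_0f_1'(\lambda W_0)\le\frac{1-\lambda}\lambda\Big(W_0f_1'(W_0)+3\sqrt{1-\lambda}\,f_1(W_0)\Big).$$

Take $1-\lambda=\Lambda^{-1/3}$ and compare with (5.8). This gives $W_0f_1'(W_0)/f_1(W_0)\ge u-O(\delta)$. Using concavity once more,

$$\log\frac{\omega_1f_1(W_1)}{\omega_0f_1(W_0)}\le-\Big(\frac12+u-O(\delta)\Big)\frac{W_0-W_1}{W_0}.\tag{5.9}$$

*Step 5: the work done along the floor pays for the widening.* Let $v_-=\pi_0v_0/\pi_1$. Monotonicity of $\pi v$ gives $v_-\le v\le e^\chi v_-$ on the block. By (5.1) and (5.5),

$$W_0-W_1\ge\big(1-O(1/\Lambda)\big)J\Big(\frac rs+v_-A\Big),\qquad \Big(\frac12+u\Big)J=\big(1+O(1/\Lambda)\big)PW_0.$$

Adding (5.7) and (5.9), we find

$$\log\frac{\widetilde I_1}{\widetilde I_0}\le-\big(1-O(\delta)\big)(r\ell+Pv_-A)+\min\{\xi,\ (1+\eta)\kappa d\}.$$

Dropping $Pv_-A$ gives the bound with $\xi$. For the other bound, use $x_0A\ge\kappa-O(\eta)$ and $e^{-\chi}d\le Pv_-/x_0\le d$:

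$$(1+\eta)\kappa d-\big(1-O(\delta)\big)Pv_-A\le d\chi+O(\delta)d.$$

By (5.3) the right side is $O(\delta)(\xi+\chi)$. A large $\Lambda$ completes the proof. □

### 5.3 Fast stretches

**Proposition 5.2.** *Let $0<\varepsilon<r/2$ and take $\Lambda$ from Lemma 5.1. Let $t_0$ be sufficiently large. Suppose $t_0\le T\le t$ and every time in $[T+1,t]$ is fast. Then, with $\sigma=t/T$,*

$$W(t)\le CW(T)\,\sigma^{-2r/3+\varepsilon},\qquad (\theta\omega)(t)\le C(\theta\omega)(T)\,\sigma^{-r+\varepsilon},\qquad I(t)\le C_0I(T)\,\sigma^{-r}t^{8\varepsilon}.$$

*Here $C$ depends only on $r$, and $C_0$ does not depend on $T$ or $t$.*

*Proof.* Lay consecutive blocks starting from $T+1$. Each has length at least $1$, by (5.2) when $h=0$. Multiply the inequalities of Lemma 5.1 over the blocks completed by time $t$.

For $\theta\omega=I/x$, use the bound with $\xi$. For $I$, use the bound with $\varepsilon(\xi+\chi)$. These increments telescope, and $x=O(t)$ and $\pi^2v=O(t^6)$.

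The initial unit interval and the last incomplete block cost only constant factors. On each of them $W$ and $\theta$ do not increase, while the time and $x$ at most double. □

For each $t\ge t_0$ choose $T=T(t)\in[t_0,t]$, either slow or equal to $t_0$, such that every time in $[T+1,t]$ is fast. Put

$$M=\theta\,(x+tv).$$

At a slow time $T$ we have

$$a(T)\le M(T),\qquad T\omega(T)\le\Lambda^4M(T).\tag{5.10}$$

### 5.4 The width grows no faster than free flight

**Lemma 5.3.** $M(t)\le t^{\nu+o(1)}$.

*Proof.* Fix $\beta\in(\nu,1)$ and $0<\varepsilon<\min\{r/2,\ \beta+r-1\}$. Let $m=m(t)=\sup_{t_0\le\tau\le t}\tau^{-\beta}M(\tau)$. Below, $C_0$ may depend on $t_0$, while $C$ does not.

Proposition 5.2 and (5.10) give

$$(\theta\omega)(\tau)\le\big(C_0+C\theta(t_0)m\big)\tau^{\beta-1}\qquad(t_0\le\tau\le t).$$

Multiply (3.3) by $\theta^2$ at its final time, and use $U\le\omega^2/2$ and the monotonicity of $\theta$. Since $r+\beta>1$, a bound of the same form follows for $\theta\sqrt H$, and hence for $\theta v$. Finally,

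$$\theta(t)x(t)\le C_0+\int_{t_0}^t\theta v\le\big(C_0+C\theta(t_0)m\big)t^\beta.$$

Thus $m\le C_0+C\theta(t_0)m$. Since $\theta\to0$, we may choose $t_0$ with $C\theta(t_0)\le\frac12$. Then $m$ is bounded. □

### 5.5 Proof of Theorem 2.2

By Lemma 5.3 and (5.10), the time $T=T(t)$ satisfies

$$W(T)=O(T^{2\nu-2+\varepsilon}),\qquad I(T)=O(T^{2\nu-1+\varepsilon}).$$

Proposition 5.2 then gives

$$W(t)^{1-\mu}I(t)^\mu=O\big(T^{2\nu-2+\mu}\,\sigma^{-(2+\mu)r/3}\,t^{9\varepsilon}\big).$$

The definition of $\mu$ says exactly that the exponents of $T$ and $\sigma$ agree. As $\varepsilon$ is arbitrary,

$$W^{1-\mu}I^\mu\le t^{2\nu-2+\mu+o(1)}.\tag{5.11}$$

We deduce that

$$W\le t^{2\gamma_h-2+o(1)}.\tag{5.12}$$

*The flow.* By (5.2), $I\ge W$. So (5.11) implies (5.12).

*The iterates.* Suppose that $W(2t)\ge t^{2\gamma_1-2+2\alpha}$ for some $\alpha\in(0,\frac14)$ and arbitrarily large $t$. The left side of (5.11) equals $W(2a/\omega)^\mu$. Hence $a\le t^{1/2-\alpha}\omega$ on $[t,2t]$.

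Let $P=\lceil100\,t^{1/2-\alpha}\rceil$, and consider an interval $[s,s+P]\subset[t,2t]$. With $\omega_0=\omega(s)$, we have $|y|\le P\omega_0/60$ on it. We claim that

$$W(s+P)\le\tfrac12W(s)\qquad\text{or}\qquad\int_s^{s+P}|q|\ge\frac{\omega_0}{10}.$$

If both fail, then $\int U\le\int qy\le P\omega_0^2/600$, so $|w|\ge0.7\,\omega_0$ at some time. On the interval, $w$ varies by at most $\omega_0/10+O(\omega_0P/t)$. So $w$ keeps its sign and $|w|\ge\omega_0/2$. Then $y$ moves by at least $P\omega_0/2$, which is impossible.

By (5.1) and the Cauchy–Schwarz inequality, either alternative gives

$$W(s+P)\le\Big(1-\frac1{200P}\Big)W(s).$$

Repeating this $\lfloor t/P\rfloor$ times yields $W(2t)\le C\exp(-ct^{2\alpha})$. This contradiction proves (5.12).

*Conclusion.* Insert (5.12) into (3.3), using $U\le W$ and $\gamma_h>1-r$. We get $H\le t^{2\gamma_h-2+o(1)}$. Hence $\|V\|\le t^{\gamma_h-1+o(1)}$ and $\|X\|\le t^{\gamma_h+o(1)}$. □

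## 6 Related work and novelty

Goyal [2] established the boundedness threshold $r=3$ on $\ell^2$ and asked about finite-dimensional flows and iterates. The Moreau valleys of that paper are, up to scaling, functions $F_Q$ with $Q$ a translated $\ell^m$ ball. At $r=3$ both dynamics converge in finite dimension [11, 12].

The closest work is Morteza's. In [4] he obtains planar escape for all $r<3$, with a gradient that is not Lipschitz when $r>2$. In [3] he obtains it with $C^\infty$ objectives whose gradients are Lipschitz, and he also constructs bounded nonconvergent flows. The hinge potentials $(|y|-\theta x)_+$ appear in [3], as does the scheme of adding ever weaker valleys centred away from the current limit point. Section 4 uses the same scheme. What it adds is the relation between slope, opening and time that gives the optimal exponent, the use of free flight for $r\le1$, and the discrete case. Our objective is $C^{1,1}$, and we do not claim these exponents for $C^\infty$ objectives.

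The bound $O(t^{1-r/3})$ follows from the energy in the proof of [5, Theorem 2.1]. The correction of $W$ by a multiple of $yw/t$ in Section 4.3 is of the same type. Such energies were used for lower bounds in [4, 6, 7].

Adiabatic invariance of the action is classical for smooth, slowly varying oscillators [9, §52]. Lemma 5.1 is a one-sided version in which joint convexity replaces smoothness, and which also covers the iteration. The extra dissipation of the iteration is the gradient correction emphasized in [10].

The main new result is Theorem 2.2, together with the matching exponents in Theorem 2.1. We know of no published growth bound for these dynamics that is specific to the plane.

## 7 Open questions

Can $\varepsilon$ be removed from Theorem 2.2 when $r\ne1$? At $r=1$ it cannot, because the excursions of Proposition 4.2 then gain a factor $m\asymp\log T$.

Theorem 2.1 reaches the exponents only along sequences of times. What is the largest possible value of $\liminf\log\|X(t)\|/\log t$ in the plane?

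What are the exponents in $\mathbb R^3$? Lemma 5.1 relies on there being a single transverse coordinate.

## 8 Research process and AI disclosure

This paper was written by an AI model. Its proofs are conventional. They have not been formalized or peer reviewed.
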